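\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}
\title{Inventory Policies for Many Products under Markov Chain Substitution: Exact Price Conditions for Submodularity and Concavity of the Profit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ jointly replenished products with lost sales, where a customer who meets a stockout substitutes according to a Markov chain. We derive an exact expression for the second differences of the expected profit in the order quantities. It yields a condition on the unit values (price plus holding cost) that can be tested by linear programming. The condition is sufficient for submodularity under every demand distribution, and necessary under each Poisson demand with positive rates and an independent replenishment time. A second, stronger condition characterizes concavity in each order quantity. These results contain the known theorems for two products and for equal prices. Under Poisson demand we also prove that a random replenishment time never gives a higher optimal profit than a fixed time with the same mean, provided that the second condition holds or that no substitution path visits three distinct products. This covers two products at all prices.
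\end{abstract}

\section{Introduction}\label{intro}

A retailer who keeps several similar products in a limited space cannot choose their order quantities separately. When one product runs out, part of its demand moves to the others, which then run out earlier and pass demand on in turn. The expected profit depends on the whole sequence of stockouts and rarely has a usable closed form, so one looks for structural properties instead. A basic one is submodularity, which says that an extra unit of one product is worth less when more of another is stocked.

In this paper we determine when the profit has this property. Our starting point is the theorem of \citet{BK}, who prove it for two products with arbitrary prices, Poisson demand, and a fixed or exponential replenishment time. We keep their cost structure and allow any number of products and any demand distribution. A customer who finds product $i$ out of stock tries product $j$ with probability $p_{ij}$, and continues in this way until she buys or leaves. This is the Markov chain choice model of \citet{BGG}. For two products it is the substitution rule of \citet{BK}, and it includes the multinomial logit (MNL) model.

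Our main result is the following. Let $w_k$ be the retail price of product $k$ plus its holding cost. Let $R_k(B)$ be the expected $w$-value of the purchase of a customer who starts at $k$ when $B$ is the set of products in stock. Consider the condition
\begin{equation}
w_k\geq R_k(B)\quad\text{whenever } p_{ik}>0 \text{ and } B \text{ contains neither } i \text{ nor } k. \tag{P1}\label{P1}
\end{equation}
If \eqref{P1} holds, the profit is submodular under every demand distribution. If it fails, the profit is not submodular under any Poisson demand with positive rates, whatever the distribution of the independent replenishment time. Thus, under such demand, neither the rates nor the replenishment time affect whether the profit is submodular. We also show that the stronger condition
\begin{equation}
w_k\geq \sum_{l}p_{kl}w_l\quad\text{for every } k \tag{P2}\label{P2}
\end{equation}
characterizes concavity in each order quantity in the same sense. It further implies concavity under exchanges of one product for another, and joint concavity in the Poisson demand rates.

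Much of the literature treats substituted demand as a fixed proportion of unmet demand. In that setting \citet{PG} give conditions for concavity with two products, \citet{NR} analyze centralized and competitive stocking of many products, and \citet{ZXS} prove submodularity of the profit. These models do not follow individual customers through successive stockouts.

A second line of work, to which ours belongs, does follow them. \citet{MvR} show that the sales of each product are concave in its own stock and have decreasing differences, while the total profit need not be quasiconcave. For equal prices, \citet{ALS18} prove that expected sales are submodular under MNL choice, and \citet{ALS19} show that this fails for general preference rankings. For unequal prices, approximation guarantees have been obtained through relaxations or reductions to static problems \citep{SUS,FZH}, and \citet{Mou} give a regret bound under Markov chain choice.

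The closest result is due to \citet{SU}. They prove that, under Markov chain choice with equal prices and independent, identically distributed customers, expected sales are monotone, submodular and concave in each order quantity. They deduce a $(1-1/e-\varepsilon)$-approximation. Their proof uses the fact that the order of the customers does not affect the distribution of the final inventory. This fact is a form of the commutativity property of \citet{DF}, and we use it too. The adjusted values that appear in our formulas are those used for the single-customer problem by \citet{DGSY}.

We add three things to this work. First, we turn commutativity into an identity for the second differences of the profit, valid at all prices. Second, we obtain the necessary and sufficient conditions above. Condition \eqref{P1} is automatic for two products and \eqref{P2} is automatic for equal values, so the structural theorems of \citet{BK} and \citet{SU} are special cases. Third, we prove that a random replenishment time cannot raise the optimal profit above that of a fixed time with the same mean, for a class of Poisson systems that includes all those with two products. \citet{BK} observed this numerically for exponential times.

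Section \ref{model} describes the model. Section \ref{general} contains the difference formulas and the two characterizations. Section \ref{time} compares fixed and random replenishment times, Section \ref{alg} gives algorithms and Section \ref{examples} examples. Section \ref{concl} concludes.

\section{Model description}\label{model}

The products are indexed by $[n]=\{1,\ldots,n\}$, $n\geq2$. Product $i$ has retail price $r_i$, wholesale price $c_i$, and holding cost $h_i$ per unit left at the end of a cycle. We put
\[
w_i=r_i+h_i,\qquad b_i=c_i+h_i,
\]
assume $w_i,b_i\geq0$, and call $w_i$ the \emph{value} of product $i$. A cycle starts with inventory $Q\in\mathbb Z_+^n$ and has length $T$, with mean $\tau\in(0,\infty)$. We write $e_i$ for the $i$th unit vector and $S(m)=\{i:m_i>0\}$ for the set in stock when the inventory is $m$.

During a cycle an almost surely finite number $K$ of customers arrive, with first choices $J_1,\ldots,J_K$. By a \emph{demand} we mean any joint distribution of $(K,J_1,\ldots,J_K)$ that does not depend on $Q$. Let $D_i$ be the number of first choices equal to $i$. A demand is \emph{regular} if $K$ has unbounded support and the first choices are drawn independently of each other and of $K$, from one distribution that gives every product positive probability. By \emph{Poisson demand} we mean independent Poisson arrival streams with rates $\lambda_i>0$, observed for an independent time $T$. Poisson demand is regular for every distribution of $T$.

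Substitution is described by a nonnegative matrix $(p_{ij})$ with zero diagonal and row sums at most one. Each customer follows a walk that starts at her first choice, moves from $i$ to $j$ with probability $p_{ij}$, and exits with the remaining probability. Given the first choices, the walks are independent. She buys one unit of the first product on her walk that is in stock, and buys nothing if there is none.

For $S\subseteq[n]$ and $k\in S$, let $H_{ik}(S)$ be the probability that a walk started at $i$ visits $S$ and does so first at $k$. If $i\in S$, this is $1$ for $k=i$ and $0$ otherwise. Define
\[
R_i(S)=\sum_{k\in S}H_{ik}(S)w_k,\qquad g_k(S)=w_k-R_k(S\setminus\{k\}).
\]
The adjusted value $g_k(S)$ is the value of selling $k$ to a customer, less the value of what she would have bought otherwise. It can be negative.

Let $N$ be the inventory at the end of the cycle. The cycle profit is $\sum_i[r_i(Q_i-N_i)-c_iQ_i-h_iN_i]$, so the expected profit per unit time is
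\begin{equation}\label{profit}
\pi(Q)=\frac{F(Q)-b\cdot Q}{\tau},\qquad F(Q)=\sum_i w_i\,(Q_i-E_QN_i).
\end{equation}
Given space requirements $a_i>0$ and a capacity $C\geq0$, the retailer solves
\begin{equation}\label{problem}
\max\{\pi(Q):Q\in\mathbb Z_+^n,\ a\cdot Q\leq C\}.
\end{equation}

We use backward differences, $\Delta_if(Q)=f(Q)-f(Q-e_i)$. A function $f$ on $\mathbb Z_+^n$ is \emph{submodular} if $\Delta_i\Delta_jf(Q)\leq0$ for all $i\neq j$ and $Q\geq e_i+e_j$. It is \emph{concave in $Q_i$} if the same holds with $j=i$. By \eqref{profit}, $\pi$ has either property exactly when $F$ does.

\section{General Demand and Replenishment Time}\label{general}

In this section we express the differences of $F$ through the distribution of $N$, and use the result to characterize submodularity and concavity. For an inventory $m$ with $S=S(m)$, put
\begin{equation}\label{gamma}
\Gamma_{ij}(m)=\sum_{k:\,m_k=1}g_k(S)\,H_{ik}(S)\,H_{jk}(S).
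\end{equation}
The following theorem is proved in the appendix.

\begin{thm}\label{formula}
For every demand, all values $w$, and all $i,j\in[n]$, not necessarily distinct,
\begin{align}
\Delta_iF(Q)&=w_i-E_QR_i(S(N)), &&Q\geq e_i,\label{first}\\
\Delta_i\Delta_jF(Q)&=-E_Q\Gamma_{ij}(N), &&Q\geq e_i+e_j.\label{second}
\end{align}
\end{thm}

Only products that end the cycle with exactly one unit contribute to \eqref{second}. For two products the formula reads
\[
\Delta_1\Delta_2F(Q)=-p_{21}w_1P_Q\big(N=(1,0)\big)-p_{12}w_2P_Q\big(N=(0,1)\big).
\]
This is the exact value of the difference whose sign is found in Theorems 2 and 4 of \citet{BK}. With more products the terms of \eqref{gamma} can have either sign. Our main theorem shows that a regular demand cannot hide the terms of the wrong sign by averaging.

\begin{thm}\label{main}
The following statements are equivalent.
\begin{enumerate}
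\item[(i)] Condition \eqref{P1} holds.
\item[(ii)] The profit $\pi$ is submodular on $\mathbb Z_+^n$ for every demand.
\item[(iii)] The profit $\pi$ is submodular on $\mathbb Z_+^n$ for at least one regular demand.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (i). Let $i\neq j$, and consider a term of \eqref{gamma} with $H_{ik}(S)H_{jk}(S)>0$. One of $i,j$ differs from $k$. A walk started there reaches $k$ with positive probability without having visited $S$ before, so there is a product $i'\notin S$ with $p_{i'k}>0$. The set $S\setminus\{k\}$ contains neither $i'$ nor $k$, and \eqref{P1} gives $g_k(S)\geq0$. Hence $\Gamma_{ij}\geq0$, and (ii) follows from \eqref{second}. Clearly (ii) implies (iii).

Now fix a regular demand and suppose that (i) fails. Choose $i,k$ and $B\subseteq[n]\setminus\{i,k\}$ with
\[
p_{ik}>0,\qquad g:=w_k-R_k(B)<0.
\]
We will find integers $q,M\geq1$ such that $Q=e_i+qe_k+M\sum_{l\in B}e_l$ satisfies $E_Q\Gamma_{ik}(N)<0$. By \eqref{second} this contradicts (iii).

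Consider the auxiliary system with one unit of $i$, $q$ units of $k$, an unlimited stock of each product in $B$, and nothing else. Let $A_q$ be the probability that it ends with $(N_i,N_k)=(0,1)$, and $A'_q$ the probability that it ends with $(N_i,N_k)=(1,0)$. On the event $K\leq M-2$, the system started at $Q$ makes the same sales as the auxiliary one, and each product in $B$ ends with at least two units. On this event $\Gamma_{ik}(N)$ vanishes unless $(N_i,N_k)$ is $(0,1)$ or $(1,0)$. Since $\Gamma_{ik}$ is bounded,
\begin{align}
\lim_{M\to\infty}E_Q\Gamma_{ik}(N)
&=g\,H_{ik}(B\cup\{k\})A_q+\big(w_i-R_i(B)\big)H_{ki}(B\cup\{i\})A'_q\nonumber\\
&\leq g\,p_{ik}A_q+w_iA'_q.\label{limit}
\end{align}

It remains to make $A'_q/A_q$ small. Let $X_i$ and $X_k$ count the customers whose walks first visit $B\cup\{i,k\}$ at $i$ and at $k$, respectively, and let $X=X_i+X_k$. By regularity, $X$ has unbounded support, and there is $\theta\in(0,1)$ such that, given $X=x$, the variable $X_i$ is binomial with parameters $x$ and $\theta$. Write $f_x=P(X=x)$.

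If $X_i=1$ and $X_k=q-1$, the auxiliary system ends at $(0,1)$. If it ends at $(1,0)$, then no customer has reached $i$ before buying, so $X_i=0$ and $X_k\geq q$. Therefore
\[
A_q\geq f_q\,q\theta(1-\theta)^{q-1},\qquad A'_q\leq\sum_{x\geq q}f_x(1-\theta)^x.
\]
The sequence $f_x$ tends to zero and is not eventually zero. Hence there are arbitrarily large $q$ with $f_q=\max_{x\geq q}f_x>0$. For these $q$ we have $A_q>0$ and $A'_q\leq f_q(1-\theta)^q/\theta$, so
\[
\frac{A'_q}{A_q}\leq\frac{1-\theta}{q\theta^2}.
\]
For a large enough such $q$, the right side of \eqref{limit} is negative. Taking $M$ large completes the proof.
\end{proof}

Theorem \ref{main} concerns all of $\mathbb Z_+^n$. For a given demand, the violation it produces may lie beyond a given capacity.

We can now say how far the two-product theorem extends with no restriction on prices. Call the substitution matrix \emph{shallow} if there are no three distinct products $i,k,l$ with $p_{ik}p_{kl}>0$.

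\begin{cor}\label{shallow}
Fix a regular demand. The profit is submodular for all values $w\geq0$ if and only if the substitution matrix is shallow.
\end{cor}

\begin{proof}
If $p_{ik}p_{kl}>0$ for distinct $i,k,l$, then \eqref{P1} fails with $B=\{l\}$ as soon as $w_k<p_{kl}w_l$. Suppose that the matrix is shallow and $p_{ik}>0$. The only product to which a walk can move from $k$ is $i$. If $p_{ki}>0$, the only product to which it can move from $i$ is $k$. Hence $R_k(B)=0$ for every $B$ that excludes $i$ and $k$.
\end{proof}

Although \eqref{P1} involves exponentially many sets, it reduces to $n$ linear feasibility problems. The proof is in the appendix.

\begin{lem}\label{lp}
Condition \eqref{P1} holds if and only if for each $i$ there is $u\in\mathbb R_+^n$ with
\[
u_l\geq\sum_jp_{lj}u_j\ \ (l\in[n]),\qquad u_l\geq w_l\ \ (l\neq i),\qquad u_k=w_k\ \ (p_{ik}>0).
\]
\end{lem}

We turn to concavity. Here the product form of the terms in \eqref{gamma} gives more information than their signs.

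\begin{thm}\label{concave}
Suppose that \eqref{P2} holds. Then \eqref{P1} holds, and the following are true.
\begin{enumerate}
\item[(i)] For every demand, $F$ is nondecreasing, and for every $Q$ the matrix $E_Q\Gamma(N)$ is entrywise nonnegative and positive semidefinite.
\item[(ii)] For every demand, $\pi$ is submodular and concave in each $Q_i$. Moreover, for $i\neq j$ and $Q\geq e_i+e_j$,
\[
\pi(Q+e_i-e_j)+\pi(Q-e_i+e_j)\leq2\pi(Q).
\]
\item[(iii)] If $D_1,\ldots,D_n$ are independent Poisson variables with means $x_1,\ldots,x_n$, then for every $Q$ the value $F(Q)$ is jointly concave in $x$.
\end{enumerate}
Conversely, if $\pi$ is concave in each $Q_i$ for one demand with $P(D_k\geq1)>0$ for all $k$, then \eqref{P2} holds.
\end{thm}

\begin{proof}
Give the exit the value zero. Under \eqref{P2} the value of the current state of a walk is a bounded nonnegative supermartingale. Optional stopping gives $R_k(B)\leq w_k$ for all $k$ and $B$. This proves \eqref{P1} and, by \eqref{first}, the monotonicity of $F$. It also gives $g_k(S)\geq0$ for all $k\in S$. Thus $\Gamma(m)$ is a nonnegative combination of the matrices $yy^{\top}$, where $y=(H_{ik}(S))_{i\in[n]}\geq0$. This proves (i).

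The first part of (ii) follows from \eqref{second}. For the second part, put $\hat Q=Q+e_i+e_j$. Then
\begin{align*}
F(Q+e_i-e_j)+F(Q-e_i+e_j)-2F(Q)&=(\Delta_i-\Delta_j)^2F(\hat Q)\\
&=-(e_i-e_j)^{\top}E_{\hat Q}\Gamma(N)\,(e_i-e_j)\leq0.
\end{align*}

For independent Poisson variables $D_i$ we show in the appendix, together with Theorem \ref{formula} and for all values $w$, that
\begin{equation}\label{rates}
\frac{\partial F(Q)}{\partial x_i}=E_QR_i(S(N)),\qquad
\frac{\partial^2F(Q)}{\partial x_i\,\partial x_j}=-E_Q\Gamma_{ij}(N).
\end{equation}
So (iii) follows from (i).

For the converse, fix $k$ and choose $d\geq1$ with $P(D_k=d)>0$. Let $Q_k=d+1$ and $Q_l=M$ for $l\neq k$. On the event $K\leq M-2$, all other products end with at least two units and nobody substitutes into $k$. Hence
\[
\lim_{M\to\infty}\Delta_k\Delta_kF(Q)=-\Big(w_k-\sum_lp_{kl}w_l\Big)P(D_k=d).
\]
Concavity in $Q_k$ forces the expression in parentheses to be nonnegative.
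\end{proof}

Equal values satisfy \eqref{P2}. In that case, for independent and identically distributed customers, monotonicity and the first sentence of (ii) are the result of \citet{SU}.

\section{Fixed versus Random Replenishment Time}\label{time}

In this section the demand is Poisson. Let $N(t)$ be the inventory at time $t$ and let $F(Q,t)$ be the value of $F(Q)$ for a cycle of fixed length $t$. A cycle of length $T$ then has $F(Q)=EF(Q,T)$.

If $F(Q,t)$ is concave in $t$, a fixed replenishment time is best by Jensen's inequality. Concavity fails when \eqref{P2} fails, because the stockout of a cheap product can raise the rate of revenue. For shallow matrices we show that the retailer can obtain any such gain with a fixed cycle, by ordering less. We need the following lemma, which is proved in the appendix.

\begin{lem}\label{conditional}
If the substitution matrix is shallow and $Q_k\geq1$, then $E_Q[R_k(S(N(t)))\mid N_k(t)=0]$ is nonincreasing in $t>0$.
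\end{lem}

\begin{thm}\label{timethm}
Let the demand be Poisson.
\begin{enumerate}
\item[(i)] $F(Q,t)$ is concave in $t$ for every $Q$ if and only if \eqref{P2} holds. In that case, increasing $T$ in the convex order does not increase $\pi(Q)$ for any $Q$.
\item[(ii)] Suppose that \eqref{P2} holds or that the substitution matrix is shallow. For every $Q$ and every $T\geq0$ with mean $\tau$, there is $Q'\in\mathbb Z_+^n$ with $Q'\leq Q$ and
\begin{equation}\label{dominate}
F(Q',\tau)\geq EF(Q,T).
\end{equation}
Consequently, among all replenishment times with mean $\tau$, the fixed time maximizes the optimal value of \eqref{problem}. In particular, this holds for two products at all prices.
\end{enumerate}
\end{thm}

\begin{proof}
Under \eqref{P2}, concavity in $t$ is Theorem \ref{concave}(iii) with $x=t\lambda$. Conversely, take $Q_k=1$ and $Q_l=2$ for $l\neq k$. By \eqref{rates}, the second derivative of $F(Q,t)$ at $t=0$ is $-\lambda_k^2(w_k-\sum_lp_{kl}w_l)$. This proves (i), and also \eqref{dominate} under \eqref{P2}, with $Q'=Q$.

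Let the matrix be shallow. We prove \eqref{dominate} by induction on $\sum_iQ_i$, for all $T$ with mean $\tau$ at once. The case $Q=0$ is trivial. For $k\in S(Q)$ put $\delta_k(t)=F(Q,t)-F(Q-e_k,t)$. Since $R_k(S)=w_k$ when $k\in S$, equation \eqref{first} gives, for $t>0$,
\[
\delta_k(t)=P_Q(N_k(t)=0)\,\Big(w_k-E_Q[R_k(S(N(t)))\mid N_k(t)=0]\Big).
\]
The first factor is positive and nondecreasing, and the second is nondecreasing by Lemma \ref{conditional}. Also $\delta_k$ is continuous and $\delta_k(0)=0$. Let $t_k=\inf\{t:\delta_k(t)>0\}\in[0,\infty]$. Then $\delta_k\leq0$ up to $t_k$, and $\delta_k$ is nonnegative and nondecreasing from $t_k$ on. Let $t^*=\max_{k\in S(Q)}t_k$, attained at $k^*$. If $t^*=\infty$, then $F(Q,t)\leq F(Q-e_{k^*},t)$ for all $t$ and the induction hypothesis applies. So assume $t^*<\infty$.

For $S\subseteq S(Q)$, the strong Markov property gives $R_j(S)=\sum_{k\in S(Q)}H_{jk}(S(Q))R_k(S)$. Combining this with \eqref{rates} and \eqref{first},
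\[
\frac{\partial F(Q,t)}{\partial t}=\sum_{k\in S(Q)}\nu_k\big(w_k-\delta_k(t)\big),\qquad
\nu_k=\sum_j\lambda_jH_{jk}(S(Q))\geq0.
\]
If $t\geq t^*$, the derivative at $t$ is therefore no larger than at any earlier time and no smaller than at any later time. Hence the tangent to $F(Q,\cdot)$ at any $t\geq t^*$ lies above $F(Q,\cdot)$ on all of $[0,\infty)$. There are two cases.

\smallskip
\noindent{\bf (a)} Suppose $\tau\geq t^*$. The tangent at $\tau$ gives $EF(Q,T)\leq F(Q,\tau)$, and we take $Q'=Q$.

\smallskip
\noindent{\bf (b)} Suppose $\tau<t^*$. Let $\ell$ be the tangent at $t^*$ and $G=F(Q,\cdot)-\ell$, so that $G\leq0$ and $G(t^*)=0$. Using an independent coin, let $T'$ equal $t^*$ with probability $\xi$ and $\min(T,t^*)$ otherwise. Since $E\min(T,t^*)\leq\tau<t^*$, we can choose $\xi$ so that $ET'=\tau$. Then $E\ell(T')=E\ell(T)$. Also $G(T')\geq G(T)$, because $T'$ equals either $T$ or $t^*$. Finally $T'\leq t^*=t_{k^*}$, so $\delta_{k^*}(T')\leq0$. Together these give
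\[
EF(Q,T)\leq EF(Q,T')\leq EF(Q-e_{k^*},T'),
\]
and the induction hypothesis applied to $Q-e_{k^*}$ and $T'$ yields \eqref{dominate}.

\smallskip
If $Q$ is feasible in \eqref{problem}, so is $Q'\leq Q$, and $b\cdot Q'\leq b\cdot Q$. This proves the statement about optimal values. Every matrix on two products is shallow.
\end{proof}

\section{Optimization Algorithms}\label{alg}

In this section we apply the structural results to problem \eqref{problem}, for an arbitrary demand. With all other quantities fixed and feasible, let $Q_j^*$ be the largest feasible value of $Q_j$ that maximizes $\pi$. The next lemma is the usual monotonicity argument of \citet{Top}, and extends Lemma 1 of \citet{BK}.

\begin{lem}\label{monotone}
Under \eqref{P1}, $Q_j^*$ is nonincreasing in each $Q_i$, $i\neq j$.
\end{lem}

\begin{proof}
Let $y$ be the value of $Q_j^*$ before $Q_i$ is increased. Any $y'>y$ that is feasible afterwards was feasible before, and was strictly worse than $y$. By submodularity it remains strictly worse than $y$, which is feasible because $y<y'$.
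\end{proof}

For two products, label them so that $w_1\geq w_2$. Then $g_1(S)\geq0$ whenever $1\in S$. The term $k=2$ of $\Gamma_{11}$ can be nonzero only for $S=\{2\}$, where $g_2(S)=w_2\geq0$. So $\pi$ is concave in $Q_1$ at all prices.

\medskip
\noindent\underline{Algorithm 1} (two products). Set $x=\lfloor C/a_1\rfloor$. For $y=0,\ldots,\lfloor C/a_2\rfloor$:
\begin{itemize}
\item Replace $x$ by $\min\{x,\lfloor(C-a_2y)/a_1\rfloor\}$.
\item While $x\geq1$ and $\pi(x,y)<\pi(x-1,y)$, decrease $x$ by one.
\item Record $(x,y)$.
\end{itemize}
Return the best recorded pair.

\medskip
By Lemma \ref{monotone} each descent starts at or above $Q_1^*$, and by concavity it stops exactly there. The output is thus optimal. The algorithm uses at most $\lfloor C/a_1\rfloor+2\lfloor C/a_2\rfloor+2$ evaluations of $\pi$. The search of \citet{BK} may visit the whole feasible region, which has order $C^2/(a_1a_2)$ points.

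For $n$ products, let $a_i=1$ and let $C$ be a positive integer. Under \eqref{P2}, Theorem \ref{concave} allows us to use the distorted greedy method of \citet{HFWK}. Put $\beta_s=(1-1/C)^{C-s}$, with $\beta_C=1$.

\medskip
\noindent\underline{Algorithm 2}. Set $Q^0=0$. For $s=0,\ldots,C-1$:
\begin{itemize}
\item Obtain estimates $\hat G_i$ of $G_i=F(Q^s+e_i)-F(Q^s)$.
\item Find $i$ maximizing $\beta_{s+1}\hat G_i-b_i$. Set $Q^{s+1}=Q^s+e_i$ if the maximum is positive, and $Q^{s+1}=Q^s$ otherwise.
\end{itemize}

\begin{prop}\label{greedy}
Suppose that \eqref{P2} holds and that all estimates have error at most $\eta$. Then for every $Q$ with $\sum_iQ_i\leq C$,
\[
F(Q^C)-b\cdot Q^C\geq(1-1/e)F(Q)-b\cdot Q-2C\eta.
\]
\end{prop}

\begin{proof}
We follow \citet{HFWK}. By Theorem \ref{concave},
\[
\sum_iQ_iG_i\geq F(Q^s+Q)-F(Q^s)\geq F(Q)-F(Q^s).
\]
Give the action of adding $i$ the score $\beta_{s+1}G_i-b_i$, and the action of adding nothing the score zero. The best score is at least $C^{-1}[\beta_{s+1}(F(Q)-F(Q^s))-b\cdot Q]$, and the chosen score is within $2\eta$ of the best. At step $s$ the quantity $\Psi_s=\beta_sF(Q^s)-b\cdot Q^s$ increases by the chosen score plus $\beta_{s+1}F(Q^s)/C$. Hence
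\[
\Psi_{s+1}-\Psi_s\geq C^{-1}[\beta_{s+1}F(Q)-b\cdot Q]-2\eta.
\]
Sum over $s$, using $\Psi_0=0$ and $C^{-1}\sum_{s=1}^C\beta_s=1-(1-1/C)^C\geq1-1/e$.
\end{proof}

By \eqref{first}, $G_i$ is the mean of a variable in $[0,w_i]$ that can be computed from one simulated cycle. By Hoeffding's inequality, $\lceil2C^2\varepsilon^{-2}\log(2nC/\delta)\rceil$ fresh cycles per estimate give $2C\eta\leq\varepsilon\max_iw_i$ with probability at least $1-\delta$. For $b=0$, the factor $1-1/e$ that \citet{SU} obtain for equal prices thus holds for all values satisfying \eqref{P2}. Our sampling error is additive, whereas theirs is relative.

\section{Examples}\label{examples}

We first make the two conditions explicit for the MNL model with weights $v_i>0$ and no-purchase weight one. It corresponds to first choices proportional to $v_i$ and to $p_{ij}=v_j/(1+\sum_{l\neq i}v_l)$ for $j\neq i$.

\begin{cor}\label{mnl}
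Consider the MNL model with a regular demand. Let $w_n$ be the smallest value, and put $d_l=v_l(w_l-w_n)$ for $l<n$. The profit is submodular if and only if
\[
\sum_{l<n}d_l-\min_{l<n}d_l\leq w_n.
\]
It is concave in each order quantity if and only if $\sum_{l<n}d_l\leq w_n$.
\end{cor}

\begin{proof}
For $k\notin B$ we have $R_k(B)=\sum_{l\in B}v_lw_l/(1+\sum_{l\in B}v_l)$. Thus $R_k(B)\leq w_k$ is equivalent to
\[
\sum_{l\in B}v_l(w_l-w_k)\leq w_k.
\]
Taking $k=n$ shows that \eqref{P1} and \eqref{P2} imply the two stated inequalities. For general $k$, the left side is at most $\sum_{l\in B\setminus\{n\}}d_l$ and the right side is at least $w_n$. In \eqref{P1} the set $B$ omits two products, and so at least one index below $n$. This gives the converse implications. Now apply Theorems \ref{main} and \ref{concave}.
\end{proof}

The experiments of \citet{BK} use two products with values $50$ and $20$ and substitution probabilities $0.4$. These satisfy \eqref{P2}, so by Theorem \ref{timethm}(i) a random replenishment time is no better than a fixed one at any order quantities.

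Now take three products with values $50$, $50$ and $w_3\leq50$, and $p_{ij}=0.4$ for all $i\neq j$. This is the MNL substitution matrix with $v_i=2$, so \eqref{P1} reads $w_3\geq100/3$ and \eqref{P2} reads $w_3\geq40$. Under every Poisson demand there are three regimes.
\begin{center}
\begin{tabular}{lcc}
\hline
 & submodular & concave in each $Q_i$\\
\hline
$w_3<100/3$ & no & no\\
$100/3\leq w_3<40$ & yes & no\\
$40\leq w_3\leq50$ & yes & yes\\
\hline
\end{tabular}
\end{center}
In particular, adding a second product of value $50$ in this way to the two-product example destroys submodularity.

Finally, Theorem \ref{concave} cannot be strengthened to concavity along all lattice lines. Take two products with $w=(1,1)$, $p_{21}=1/2$, $p_{12}=0$, and four customers who all start at product 2. Then $F(0,4)=4$, $F(1,2)=11/4$ and $F(2,0)=13/8$. Hence $F(0,4)+F(2,0)>2F(1,2)$, although \eqref{P2} holds.

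\section{Conclusions and Extensions}\label{concl}

Under Markov chain substitution, the second differences of the profit are determined by the products that end the cycle with one unit. This gives exact price conditions for submodularity and for concavity in each order quantity, for any number of products. The conditions are the same for all regular demands. The same formulas show that, under Poisson demand, a fixed replenishment time is best for a given mean when \eqref{P2} holds or the substitution matrix is shallow.

Several questions are left open. We do not know whether Theorem \ref{timethm}(ii) holds under \eqref{P1} alone, which is implied by each of its two hypotheses. We have not used positive semidefiniteness in Proposition \ref{greedy}, and it would be interesting to know whether it leads to a factor above $1-1/e$. Finally, one may let each customer make only one substitution attempt. That model coincides with ours for shallow matrices. In general the order of the customers matters in it, so our proof does not apply.

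\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{formula} (Difference formulas)}

For a function $\varphi$ on $\mathbb Z_+^n$, let $U_i\varphi(m)$ be the expected value of $\varphi$ after one customer with first choice $i$ is served from inventory $m$. Inventories only decrease, so on any box $\{m:0\leq m\leq Q\}$ the operator $U_i$ is a finite stochastic matrix. Let $I$ be the identity and $L(m)=w\cdot m$.

The first assertion of the next lemma is the known commutativity property \citep{DF,SU}. We include its proof because the same coupling gives the last assertion.

\begin{lem}\label{operators}
For all $i,j$ and $m$,
\[
U_iU_j=U_jU_i,\qquad (I-U_i)L(m)=R_i(S(m)),\qquad (I-U_i)(I-U_j)L(m)=\Gamma_{ij}(m).
\]
\end{lem}

\begin{proof}
The second identity is the definition of $R_i$. Put $S=S(m)$, and take two customers with independent walks started at $i$ and $j$. Let $X$ and $Y$ be the first products of $S$ on these walks, or $0$ if there is none, and set $e_0=0$ and $w_0=0$. Say that there is a \emph{collision at $k$} if $X=Y=k$ and $m_k=1$. For $k$ with $m_k=1$, this has probability $H_{ik}(S)H_{jk}(S)$. Let $m'$ be the inventory after both customers are served.

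If there is no collision, the purchase of the first customer does not affect that of the second. So $m'=m-e_X-e_Y$ in either order. If there is a collision at $k$, the first customer takes the last unit of $k$, and the second continues her walk from $k$. By the strong Markov property, conditionally on the collision she buys a product $Z$ with $P(Z=l)=H_{kl}(S\setminus\{k\})$ for $l\in S\setminus\{k\}$, and $Z=0$ otherwise. Then $m'=m-e_k-e_Z$, whose distribution is again the same in either order. This proves $U_iU_j=U_jU_i$.

Finally,
\[
(I-U_i)(I-U_j)L(m)=E\big[L(m)-L(m-e_X)-L(m-e_Y)+L(m')\big].
\]
The expression in brackets is zero if there is no collision. On a collision at $k$ it equals $w_k-w_Z$, whose conditional mean is $g_k(S)$. Summing over $k$ gives \eqref{gamma}.
\end{proof}

Define $V=E[U_{J_1}\cdots U_{J_K}]$, so that $V\varphi(Q)=E_Q\varphi(N)$ and $F=L-VL$. By Lemma \ref{operators}, $V=E\prod_iU_i^{D_i}$, and $V$ commutes with every $U_i$.

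If $Q_i\geq1$, a customer who starts at $i$ buys $i$, so $U_i\varphi(Q)=\varphi(Q-e_i)$. Thus $\Delta_i\varphi(Q)=(I-U_i)\varphi(Q)$ for $Q\geq e_i$. Likewise $\Delta_i\Delta_j\varphi(Q)=(I-U_i)(I-U_j)\varphi(Q)$ for $Q\geq e_i+e_j$. Apply these identities to $\varphi=VL$ and move $V$ to the left. Since $L$ is linear, we obtain
\begin{align*}
\Delta_iF(Q)&=w_i-V(I-U_i)L(Q)=w_i-E_QR_i(S(N)),\\
\Delta_i\Delta_jF(Q)&=-V(I-U_i)(I-U_j)L(Q)=-E_Q\Gamma_{ij}(N).
\end{align*}
This proves Theorem \ref{formula}.

If the $D_i$ are independent Poisson variables with means $x_i$, then $V=\exp\big(-\sum_ix_i(I-U_i)\big)$ on each box. Hence $\partial V/\partial x_i=-V(I-U_i)$. Differentiating $F=L-VL$ once and twice and using Lemma \ref{operators} gives \eqref{rates} for every $Q\in\mathbb Z_+^n$.

\subsection{Proof of Lemma \ref{lp} (Testing the price condition)}

The argument is the optimal stopping view of the single-customer problem; see \citet{BGG} and \citet{FT}. Fix $i$. If $u$ exists, then along a walk it is a bounded nonnegative supermartingale, with value zero at the exit. For $i\notin B$ and $p_{ik}>0$, optional stopping gives
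\[
R_k(B)\leq\sum_{l\in B}H_{kl}(B)u_l\leq u_k=w_k.
\]

Conversely, assume \eqref{P1}. We use the following standard fact \citep[Chapter 3]{DY}. For a finite Markov chain with a nonnegative stopping reward, and reward zero for never stopping, the optimal value $u$ dominates both the reward and its own one-step mean. It is attained from every state by stopping on first entry to the set where $u$ equals the reward.

Apply this with reward $w_l$ at $l\neq i$, and reward zero at $i$ and at the exit. The first two groups of constraints hold. Removing states of reward zero from the stopping set cannot lower the expected reward, so $u_l=R_l(B^*)$ for all $l$ and some $B^*\subseteq[n]\setminus\{i\}$. Let $p_{ik}>0$. If $k\in B^*$, then $u_k=w_k$. Otherwise \eqref{P1} gives $u_k=R_k(B^*)\leq w_k$, and again $u_k=w_k$.

\subsection{Proof of Lemma \ref{conditional} (Availability of substitutes after a stockout)}

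For a shallow matrix, a walk from $k$ visits at most one other product. Hence $R_k(S)=\sum_{l\in S}p_{kl}w_l$ when $k\notin S$. It therefore suffices to show, for each $l$ with $p_{kl}>0$, that
\[
\rho(t)=P_Q(N_l(t)>0\mid N_k(t)=0)
\]
is nonincreasing. We may assume $Q_l\geq1$, since otherwise $\rho=0$.

\smallskip
\noindent{\bf (i)} Suppose $p_{lk}=0$. By shallowness no customer substitutes out of $l$, and none substitutes into a product $j$ with $p_{jl}>0$. Let $D_j(t)$ count the first choices of $j$ up to time $t$. Let $Y_j(y)$ be the number who move to $l$ among the first $y$ customers turned away from $j$. The processes $Y_j$ are nondecreasing and independent of the arrivals. We have $N_k(t)=0$ exactly when $D_k(t)\geq Q_k$, and $N_l(t)>0$ exactly when
\[
D_l(t)+\sum_{j:\,p_{jl}>0}Y_j\big((D_j(t)-Q_j)^+\big)<Q_l.
\]
Given $D_k(t)\geq Q_k$, the variables $D_j(t)$ remain independent, and each is stochastically increasing in $t$. For $j=k$ this holds because the truncated Poisson family has a monotone likelihood ratio. The left side of the inequality is nondecreasing in every $D_j(t)$, so $\rho$ is nonincreasing.

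\smallskip
\noindent{\bf (ii)} Suppose $p_{lk}>0$. By shallowness there is no substitution between $\{k,l\}$ and the other products. Count only the customers who start at $k$ or $l$. They arrive at rate $s=\lambda_k+\lambda_l$, with independent first choices. After $x$ of them, let $\alpha_x$ be the probability that $k$ is out of stock, and $\gamma_x$ the probability that $k$ is out of stock and $l$ is not. The sequence $\alpha_x$ is nondecreasing, and is positive exactly for $x\geq Q_k$.

Put $q=Q_k+Q_l$. For $x\leq q-1$ the two products cannot both be out of stock, so $\gamma_x=\alpha_x$. For $x\geq q-1$ they cannot both be in stock, since then all $x$ customers would have bought while at most $q-2$ units were sold. In this range $\gamma_x$ is therefore the probability that $l$ is in stock, which is nonincreasing in $x$. The two ranges share the point $q-1$, so $\gamma_x/\alpha_x$ is nonincreasing on $x\geq Q_k$.

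Let $X$ have probabilities proportional to $\alpha_x(st)^x/x!$. Then $\rho(t)=E[\gamma_X/\alpha_X]$, and differentiating the quotient of power series gives
\[
t\rho'(t)=\operatorname{Cov}\big(X,\gamma_X/\alpha_X\big)\leq0,
\]
because the second variable is a nonincreasing function of the first. This completes the proof.

\end{document}
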